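# A short proof of the min-cut max-flow bound for multicommodity flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of a theorem of Günlük: in an undirected network, the minimum cut ratio is at most $O(\log k^*)$ times the maximum concurrent flow value, where $k^*>1$ is the size of a smallest vertex cover of the demand graph. The proof deletes the nodes of the cover one at a time and records how much farther each node of the network is from those that remain. It uses only linear programming duality, the triangle inequality and induction. It needs no random sampling, no distance scales and no embedding theorem.

The resulting factor is $2H_{k^*}-1\le 1+2\ln k^*$, where $H_k$ is the $k$-th harmonic number. It holds for every $k^*\ge1$ and equals 1 for a single source.

## 1 Introduction

This paper is about the gap between cuts and concurrent flows in undirected networks. We first recall why there is no gap for a single source, because our proof reduces the general case to that one. We then state the bound and compare the argument with earlier proofs in Section 1.3.

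Throughout, $G=(V,E)$ is a finite connected undirected graph with capacities $c_e>0$. We write $H_k=1+\frac12+\dots+\frac1k$.

### 1.1 Single commodity flows

If all flow requirements share a source $s$, they can be routed exactly when no cut is overloaded [11]. One explanation comes from the dual linear program, which assigns lengths to the edges and so defines a distance $d$ on $V$. The function $x\mapsto d(x,s)$ stretches no edge and preserves the distance from $s$ to every sink. One of its level sets is therefore a cut that is as good as the dual solution.

With a set $K$ of sources, the function $x\mapsto d(x,K)$ still stretches no edge, but it no longer distinguishes the sources. We recover the missing information by deleting sources until only one is left.

### 1.2 Multicommodity flows

An instance consists of $G$ and a nonempty finite family of pairs $\{s_q,v_q\}$, $q\in Q$, with $s_q\ne v_q$ and requirements $t_q>0$. A set $S\subseteq V$ *separates* a pair if it contains exactly one of its two nodes. Let $cap(S)$ be the total capacity of the edges that $S$ separates, and let $dem(S)$ be the total requirement of the pairs that it separates. The *minimum cut ratio* is

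$$\rho^*=\min_{S\,:\,dem(S)>0}\ \frac{cap(S)}{dem(S)} .$$

The *maximum concurrent flow value* $\kappa^*$ is the largest $\kappa$ for which all pairs can send $\kappa t_q$ units at the same time within the capacities. It is positive because $G$ is connected. Flow between a pair separated by $S$ must use an edge separated by $S$. Hence $\kappa^*\,dem(S)\le cap(S)$ for all $S$, and

$$\kappa^*\le\rho^*. \tag{1}$$

Let $K^*$ be a smallest set of nodes that meets every pair $\{s_q,v_q\}$, that is, a minimum vertex cover of the demand graph. Put $k^*=|K^*|$. Günlük [12, Theorem 5] proved that $\rho^*/\kappa^*\le c\lceil\log k^*\rceil$ for $k^*>1$, where $c$ is an absolute constant. We prove his theorem in the form

$$\rho^*\ \le\ (2H_{k^*}-1)\,\kappa^*. \tag{2}$$

### 1.3 Related work

Leighton and Rao [14] proved a logarithmic bound for uniform requirements. For $k$ arbitrary pairs, Plotkin and Tardos [17] obtained $O(\log^2k)$. Linial, London and Rabinovich [15] and Aumann and Rabani [2] reduced this to $O(\log k)$, and Günlük [12] replaced $k$ by $k^*$.

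The short proofs of logarithmic bounds for general requirements that we know follow one of two routes.

- *Random subsets.* The proofs in [2, 12, 15] adapt Bourgain's embedding [3]; see also [18]. A recent concise version, for unit capacities and requirements, is in [5, Appendix D]. Working with expectations removes the Chernoff bound used in [12]. One must still sample at logarithmically many densities, choose a sequence of radii for each pair, bound the probability of hitting one ball while missing another, and sum over the radii.
- *Random partitions.* The second route uses the partitions of Calinescu, Karloff and Rabani [4], as analyzed by Fakcharoenphol, Rao and Talwar [10]; see [1]. One builds a partition at every distance scale, bounds the probability of separating a pair in terms of the sizes of balls, and sums over the scales.

We replace these steps by one elementary lemma about nearest points (Lemma 3) and an induction (Lemma 4).

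Several ingredients have appeared before. Propositions 1 and 2 are standard, and we prove them for completeness. The function $g_a$ below is the gap between the nearest and second nearest distances. Chakarov, Mahabadi, Makarychev and Vakilian [6, Section 2.3] use this function, and the fact that different $g_a$ have disjoint supports, to combine Euclidean embeddings. They then apply Bourgain's sampling. In another part of their paper they average over the last of several sets to be added. Deleting the cheapest center and summing a harmonic series is the pattern of the reverse greedy algorithm for $k$-median, analyzed by Chrobak, Kenyon and Young [7]. Adding the coordinate $d(x,K)$ to handle pairs with only one end in $K$ is a device of Elkin, Filtser and Neiman [9, Theorem 2]. The random ordering in Section 4 is closely related to those of [4, 10] and to Cohen's least-element lists [8].

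What we have not found in earlier work is the invariant in Lemma 4(i). It shows that the gaps recorded along *any* deletion order already account for the distances, so that sampling and scales are unnecessary.

Section 2 sets up the linear program, and Section 3 proves (2). Section 4, which is not needed for (2), restates the construction as an embedding into $\ell_1$.

## 2 Formulation

### 2.1 The concurrent flow problem

Let $\mathcal P_q$ be the set of simple paths from $s_q$ to $v_q$. Then $\kappa^*$ is the value of the linear program

$$
\begin{array}{lll}
\text{Maximize} & \kappa \\
\text{subject to} & \kappa t_q\le\sum_{P\in\mathcal P_q}f_{q,P} & \text{for all } q\in Q,\\
& \sum_{q\in Q}\sum_{P\in\mathcal P_q:\,e\in P}f_{q,P}\le c_e & \text{for all } e\in E,\\
& \kappa\ge0,\ f\ge0 .
\end{array}
$$

Its dual is

$$
\begin{array}{lll}
\text{Minimize} & \sum_{e\in E}c_ew_e \\
\text{subject to} & \sum_{q\in Q}t_qz_q\ge1,\\
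& z_q\le\sum_{e\in P}w_e & \text{for all } q\in Q,\ P\in\mathcal P_q,\\
& w\ge0,\ z\ge0 .
\end{array}
$$

A *pseudometric* satisfies the axioms of a metric, except that distinct points may be at distance zero. The next statement is the classical duality between flows and distances [13, 16].

**Proposition 1** *There is a pseudometric $d$ on $V$ with*

$$\sum_{\{x,y\}\in E}c_{\{x,y\}}\,d(x,y)\le\kappa^*\qquad\text{and}\qquad\sum_{q\in Q}t_q\,d(s_q,v_q)\ge1 .$$

**Proof.** The primal is feasible and bounded, so the dual has an optimal solution $(w,z)$ of value $\kappa^*$. Let $d$ be the shortest path distance with edge lengths $w$. Then $d(x,y)\le w_{\{x,y\}}$ on every edge, and $d(s_q,v_q)\ge z_q$ for every $q$. ∎

### 2.2 From mappings to cuts

For a mapping $\Phi:V\to\mathbb R^p$, define

$$cost(\Phi)=\sum_{\{x,y\}\in E}c_{\{x,y\}}\,\|\Phi(x)-\Phi(y)\|_1 .$$

The cost of a mapping is the sum of the costs of its coordinates.

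**Proposition 2** *Every $\Phi:V\to\mathbb R^p$ satisfies*

$$\rho^*\sum_{q\in Q}t_q\,\|\Phi(s_q)-\Phi(v_q)\|_1\ \le\ cost(\Phi).$$

**Proof.** Both sides are sums over coordinates, so we may assume $p=1$. The level set $S_\theta=\{x:\Phi(x)\le\theta\}$ separates $x$ and $y$ precisely for $\theta$ in an interval of length $|\Phi(x)-\Phi(y)|$. Integrate the inequality $\rho^*\,dem(S_\theta)\le cap(S_\theta)$ over $\theta\in\mathbb R$. ∎

## 3 The min-cut max-flow ratio

In view of these propositions, we need a mapping of small cost that does not shrink the distance of any demand pair.

### 3.1 Mapping the nodes by deleting sources

Let $d$ be any pseudometric on $V$, and put $W=\sum_{\{x,y\}\in E}c_{\{x,y\}}d(x,y)$. For nonempty $A\subseteq V$, write $d(x,A)=\min_{a\in A}d(x,a)$. The triangle inequality gives

$$|d(x,A)-d(y,A)|\le d(x,y). \tag{3}$$

For $|A|\ge2$ and $a\in A$, write $A-a$ for $A\setminus\{a\}$ and define

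$$g_a(x)=d(x,A-a)-d(x,A)\ \ge\ 0 .$$

This is the increase in the distance from $x$ to $A$ when $a$ is deleted.

**Lemma 3** *Let $|A|\ge2$ and $x,y\in V$. Then*

*(i) $\sum_{a\in A}|g_a(x)-g_a(y)|\le2\,d(x,y)$;*

*(ii) either $d(x,y)\le d(x,A)+d(y,A)$, or $|g_a(x)-g_a(y)|=g_a(x)+g_a(y)$ for all $a\in A$.*

**Proof.** Let $b$ and $b'$ be points of $A$ nearest to $x$ and $y$ respectively, with ties broken arbitrarily. Then $g_a(x)=0$ for $a\ne b$, and $g_a(y)=0$ for $a\ne b'$.

If $b=b'$, the sum in (i) is $|g_b(x)-g_b(y)|$. This is at most $2d(x,y)$, by (3) applied to $A$ and to $A-b$. The first alternative in (ii) is the triangle inequality through $b$.

If $b\ne b'$, then for each $a$ at least one of $g_a(x)$ and $g_a(y)$ is zero, which gives the second alternative in (ii). Since $b'\in A-b$ and $b\in A-b'$, the sum in (i) is

$$g_b(x)+g_{b'}(y)\ \le\ \big(d(x,b')-d(x,b)\big)+\big(d(y,b)-d(y,b')\big)\ \le\ 2\,d(x,y). \qquad ∎$$

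Part (i) shows that some point of $A$ is cheap to delete. Part (ii) shows that no needed information is lost if we keep $g_a$ as a coordinate.

**Lemma 4** *For every $A\subseteq V$ of size $m\ge1$ there is a mapping $\Phi_A:V\to\mathbb R^{m-1}$ such that*

*(i) $d(x,y)\le d(x,A)+d(y,A)+\|\Phi_A(x)-\Phi_A(y)\|_1$ for all $x,y\in V$;*

*(ii) $cost(\Phi_A)\le2(H_m-1)\,W$.*

**Proof.** We use induction on $m$. For $m=1$ the mapping has no coordinates and cost zero, and (i) is the triangle inequality.

Let $m\ge2$. Summing Lemma 3(i) over the edges, weighted by capacity, gives $\sum_{a\in A}cost(g_a)\le2W$. Choose $a\in A$ with $cost(g_a)\le2W/m$, and set

$$\Phi_A=(\Phi_{A-a},\ g_a).$$

Then (ii) follows from the induction hypothesis.

For (i), apply Lemma 3(ii) to $x$ and $y$. Under the first alternative there is nothing to prove. Under the second,

$$d(x,A)+d(y,A)+|g_a(x)-g_a(y)|=d(x,A-a)+d(y,A-a).$$

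So the right-hand side of (i) is the same for $A$ as for $A-a$, and the induction hypothesis applies. ∎

### 3.2 Bounding the maximum concurrent flow value

Take $d$ from Proposition 1, so that $W\le\kappa^*$. Apply Lemma 4 to $K^*$ and add one more coordinate:

$$\Phi(x)=\big(\Phi_{K^*}(x),\ d(x,K^*)\big).$$

The new coordinate costs at most $W$, by (3). Hence $cost(\Phi)\le(2H_{k^*}-1)\kappa^*$.

If $x$ or $y$ lies in $K^*$, then $|d(x,K^*)-d(y,K^*)|=d(x,K^*)+d(y,K^*)$, and Lemma 4(i) becomes

$$d(x,y)\le\|\Phi(x)-\Phi(y)\|_1. \tag{4}$$

Because $K^*$ is a vertex cover, (4) holds for every demand pair. Proposition 1, inequality (4) and Proposition 2 now give

$$\rho^*\ \le\ \rho^*\sum_{q\in Q}t_q\,d(s_q,v_q)\ \le\ \rho^*\sum_{q\in Q}t_q\,\|\Phi(s_q)-\Phi(v_q)\|_1\ \le\ cost(\Phi)\ \le\ (2H_{k^*}-1)\,\kappa^* .$$

Together with (1) and the estimate $H_k\le1+\ln k$, this proves the theorem.

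**Theorem 5** *Consider a multicommodity flow problem on a finite connected undirected graph with positive capacities and at least one positive requirement. Let $\kappa^*$ be its maximum concurrent flow value, $\rho^*$ its minimum cut ratio, and $k^*$ the size of a minimum vertex cover of its demand graph. Then*

$$1\ \le\ \frac{\rho^*}{\kappa^*}\ \le\ 2H_{k^*}-1\ \le\ 1+2\ln k^* .$$

*In particular, $\rho^*/\kappa^*\le3\lceil\log_2k^*\rceil$ whenever $k^*>1$.*

### 3.3 Tightness

For $k^*=1$ the theorem gives $\rho^*=\kappa^*$, the exact result recalled in Section 1.1. For large $k^*$, the expander examples of Leighton and Rao [14] show that the logarithmic order cannot be improved; see [12, Section 3.3]. We do not claim that the leading constant 2 is optimal.

## 4 Geometric interpretation

The capacities were used in Lemma 4 only to choose which point to delete. Averaging over all choices bounds the expansion of every pair at once.

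**Lemma 6** *Let $(V,d)$ be a finite pseudometric space, and let $K\subseteq V$ have size $k\ge1$. There is a mapping $\Psi:V\to\mathbb R^{k\cdot k!}$ such that*

*(i) $\|\Psi(x)-\Psi(y)\|_1\le(2H_k-1)\,d(x,y)$ for all $x,y\in V$;*

*(ii) $\|\Psi(x)-\Psi(y)\|_1\ge d(x,y)$ for all $x\in K$ and $y\in V$.*

**Proof.** For an ordering $\pi=(a_1,\dots,a_k)$ of $K$, let $A_m=\{a_1,\dots,a_m\}$. Let $\Phi^\pi:V\to\mathbb R^k$ have the coordinates

$$d(x,A_{m-1})-d(x,A_m)\quad(2\le m\le k)\qquad\text{and}\qquad d(x,K).$$

The proof of Lemma 4(i) is valid whichever point is deleted. So, as in (4), every $\Phi^\pi$ satisfies (ii).

Now choose $\pi$ uniformly at random. Given $A_m$, the point $a_m$ is uniform in $A_m$. By Lemma 3(i), the coordinate with index $m$ contributes at most $2d(x,y)/m$ to the expectation of $\|\Phi^\pi(x)-\Phi^\pi(y)\|_1$. By (3), the last coordinate contributes at most $d(x,y)$. The concatenation $\Psi$ of the mappings $\Phi^\pi/k!$ over all orderings therefore satisfies both (i) and (ii). ∎

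When $K=V$ the coordinate $d(x,K)$ vanishes. Thus every metric on $n\ge2$ points embeds in $\ell_1$ with distortion at most $2H_n-2\le2\ln n$, which is the $\ell_1$ case of Bourgain's theorem [3]. The construction does not give Bourgain's Euclidean embedding, and we make no attempt to match the dimension bounds in [12]. Neither is needed for Theorem 5.

## 5 Conclusion

The logarithm in Günlük's theorem can be read as a harmonic sum. When $m\ge2$ sources remain, one of them can be deleted at a cost of at most $2/m$ times the dual optimum. The distance to the whole cover costs at most one further dual optimum.

The proof is also a deterministic rounding procedure. Given an optimal dual solution and any vertex cover $K$ of the demand graph, it constructs $|K|$ functions on $V$ in polynomial time. Since Proposition 2 uses only level sets, one of the level sets of these functions has cut ratio at most $(2H_{|K|}-1)\kappa^*$. We have not treated the separate bounds in [12] for the maximum multicommodity flow problem.

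## References

[1] S. Arora: "Embedding metrics into $\ell_1$ and applications to sparsest cut", notes for COS 598B, Lectures 3–4 (scribe E. Hazan), Princeton University.

[2] Y. Aumann and Y. Rabani (1998): "An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm", *SIAM Journal on Computing*, 27, pp. 291–301.

[3] J. Bourgain (1985): "On Lipschitz embedding of finite metric spaces in Hilbert space", *Israel Journal of Mathematics*, 52, pp. 46–52.

[4] G. Calinescu, H. Karloff and Y. Rabani (2005): "Approximation algorithms for the 0-extension problem", *SIAM Journal on Computing*, 34, pp. 358–372.

[5] C. Cao (2026): "A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks", arXiv:2612.40124.

[6] D. Chakarov, S. Mahabadi, Y. Makarychev and A. Vakilian (2026): "Bourgain's theorem for a union of Euclidean metric spaces", arXiv:2611.08546.

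[7] M. Chrobak, C. Kenyon and N. Young (2006): "The reverse greedy algorithm for the metric $k$-median problem", *Information Processing Letters*, 97, pp. 68–72.

[8] E. Cohen (1997): "Size-estimation framework with applications to transitive closure and reachability", *Journal of Computer and System Sciences*, 55, pp. 441–453.

[9] M. Elkin, A. Filtser and O. Neiman (2017): "Terminal embeddings", *Theoretical Computer Science*, 697, pp. 1–36; arXiv:1603.02321.

[10] J. Fakcharoenphol, S. Rao and K. Talwar (2004): "A tight bound on approximating arbitrary metrics by tree metrics", *Journal of Computer and System Sciences*, 69, pp. 485–497.

[11] L. R. Ford, Jr. and D. R. Fulkerson (1962): *Flows in Networks*, Princeton University Press.

[12] O. Günlük (2001): "On the min-cut max-flow ratio for multicommodity flows", preprint, IBM Research.

[13] M. Iri (1971): "On an extension of the max-flow min-cut theorem to multicommodity flows", *Journal of the Operations Research Society of Japan*, 13, pp. 129–135.

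[14] F. T. Leighton and S. Rao (1999): "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms", *Journal of the ACM*, 46, pp. 787–832.

[15] N. Linial, E. London and Y. Rabinovich (1995): "The geometry of graphs and some of its algorithmic applications", *Combinatorica*, 15, pp. 215–245.

[16] K. Onaga and O. Kakusho (1971): "On feasibility conditions of multicommodity flows in networks", *IEEE Transactions on Circuit Theory*, 18, pp. 425–429.

[17] S. Plotkin and É. Tardos (1993): "Improved bounds on the max-flow min-cut ratio for multicommodity flows", in *Proceedings of the 25th ACM Symposium on Theory of Computing*.

[18] L. Trevisan (2011): notes for CS359G: Graph Partitioning and Expanders, Lecture 9, Stanford University.
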